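# Bounds on the number of hidden units needed to memorize all pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Moser and Kameda showed that a two-layer (restricted) Boltzmann machine with $\log n$ hidden units can memorize exactly the $n$ vectors with one active component. We ask how many hidden units are needed for the vectors with two active components. The answer is $n^{2/5}$, up to a factor $O(\log^2 n)$. If the connection strengths and thresholds are $B$-bit integers, with $B$ at least a constant multiple of $\log n$, the answer is $(n/B)^{2/3}+n^{2/5}$, up to a factor $O(\log^3 n)$. The lower bound comes from a forced generalization: a machine with $l$ hidden units that memorizes all pairs also memorizes a subcube of dimension $n-O(l^{5/2})$. In contrast, $O(\log n)$ hidden units suffice if the memorized vectors may have different energies, and $O(\log^2 n)$ suffice with a second hidden layer.

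## 1. Introduction

A Boltzmann machine assigns an energy to each state of its *observable* and *hidden* units. At low temperature only the states of minimal energy keep a noticeable probability. Moser and Kameda [MoK90] call the observable parts of these states the *auto-associative set* of the machine. They study how many hidden units a given set requires, mainly for the 2-layer structured Boltzmann machine (2-LSBM), now known as the restricted Boltzmann machine.

One of their examples is a form of the encoder problem of [AHS85]. Let $VS_k\subseteq\{0,1\}^n$ consist of the vectors with exactly $k$ ones. Then $\log n$ hidden units suffice for $VS_1$ [MoK90, Lemma 5], which is just enough to give every vector its own hidden state. Does a similarly short code work for $VS_2$?

Counting hidden states gives a lower bound of about $2\log n$ [MoK90, Theorem 3]. The best upper bounds we know are linear. Distributions that depend only on the number of ones can be approximated with $O(n^2)$ hidden units [MCPZ13], and even with $2n+1$ [GHY19]. Pair interaction models, which can single out $VS_2$, need at most $n-1$ [MoR17]. We show that neither order of magnitude is right:

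| Machine for $VS_2$ | Lower bound | Upper bound |
|---|---|---|
| 2-LSBM, arbitrary weights | $\Omega(n^{2/5})$ | $O(n^{2/5}\log^2 n)$ |
| 2-LSBM, integer weights of size $n^{O(1)}$ | $\Omega((n/\log n)^{2/3})$ | $O(n^{2/3}\log n)$ |
| 2-LSBM, unequal energies allowed | | $O(\log n)$ |
| Two hidden layers | $\Omega(\log n)$ | $O(\log^2 n)$ |

The difficulty lies in making the energies of all pairs equal. Montúfar and Morton [MoM15] meet this requirement as an $\ell_1$ condition under which a linear threshold code is a support set. Our bounds measure its cost for $VS_2$. The limitations of one hidden layer proved in [MCPZ13] and [ReD26] are superpolynomial in $n$, but assume bounded weights or a complexity hypothesis. Ours concern machines with fewer than $n$ hidden units and need no such assumption.

One step of the lower bound, Lemma 1, adapts the method of Alon and Pudlák [AlP03] for equilateral sets in $\ell_1$, which builds on work of Smyth (see [Swa04]). The combination of random rounding with a trace bound on the rank is theirs.

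The remainder of this section fixes notation. Section 2 proves the lower bounds. It sorts almost all relevant components into $O(l)$ scales, each holding $O(l^{3/2})$ components. Section 3 shows that both numbers can be attained simultaneously, up to logarithmic factors, and then treats the last two rows of the table.

### 1.1 Machines and scores

A 2-LSBM with $n$ observable and $l\ge1$ hidden units has energy

$$E(\hat\alpha,\hat\beta)=\sum_{i=1}^n\Theta_i^o\alpha_i-\sum_{j=1}^l\beta_j\,\ell_j(\hat\alpha),\qquad \ell_j(\hat\alpha)=\sum_i w_{ij}\alpha_i-\Theta_j^h ,$$

where $\hat\alpha\in\{0,1\}^n$ and $\hat\beta\in\{0,1\}^l$. We refer to the connection strengths and thresholds together as *weights*. Writing $a^+=\max(a,0)$, define the *score*

$$F(\hat\alpha)=-\min_{\hat\beta}E(\hat\alpha,\hat\beta)=-\sum_i\Theta_i^o\alpha_i+\sum_j\ell_j(\hat\alpha)^+ . \tag{1}$$

This formula defines $F$ on all of $\mathbb R^n$. The auto-associative set $AS$ is the set of maximizers of $F$ on $\{0,1\}^n$. A machine is *sharp* if each $\hat\alpha\in AS$ has a unique best hidden state, that is, if no $\ell_j$ vanishes at a point of $AS$.

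Let $L(n)$ be the least number of hidden units of a 2-LSBM with $AS=VS_2$. Let $L(n,B)$ be the same minimum over machines with integer weights of absolute value below $2^B$. We assume $n\ge4$. Unit vectors are written $\hat e_s$, a binary vector is identified with its set of ones, and $[\,\cdot\,]$ is 1 or 0 according to the truth of the enclosed statement. Logarithms have base 2.

### 1.2 Cancellation

The *cancellation* of real numbers $a_1,\dots,a_k$ is

$$\mu(a_1,\dots,a_k)=\sum_i a_i^+-\Big(\sum_i a_i\Big)^+=\min\Big(\sum_i a_i^+,\ \sum_i(-a_i)^+\Big).$$

It is nonnegative and does not decrease when an argument is added. For two arguments, $\mu(a,b)=\min(|a|,|b|)$ if $ab<0$, and $\mu(a,b)=0$ otherwise. For three,

$$\mu(a,b,c)\le\mu(a,b)+\mu(a,c)+\mu(b,c). \tag{2}$$

If $\hat y_1,\dots,\hat y_k\in\mathbb R^n$ have mean $\hat z$, then (1) gives

$$\sum_iF(\hat y_i)-kF(\hat z)=\sum_j\mu\big(\ell_j(\hat y_1),\dots,\ell_j(\hat y_k)\big). \tag{3}$$

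## 2. Some general results

Throughout this section we consider a 2-LSBM with $AS\supseteq VS_2$. We subtract a constant from $F$ so that $F\le0$ on $\{0,1\}^n$ and $F=0$ on $VS_2$. Put

$$d_s=F(2\hat e_s),\qquad a_{js}=\ell_j(2\hat e_s).$$

The mean of $2\hat e_s$ and $2\hat e_t$ lies in $VS_2$, so (3) gives

$$\sum_{j=1}^l\mu(a_{js},a_{jt})=d_s+d_t\qquad(s\ne t). \tag{4}$$

If $d_s>0$, the *scale* of the component $s$ is the number $\delta\in\{2^i\mid i\in\mathbb Z\}$ with $\delta\le d_s<2\delta$.

### 2.1 Components of one scale

**Lemma 1:** At most $10^5\,l^{3/2}$ components have the same scale.

**Proof:** Consider $m$ components of one scale, and let $s,t$ range over these only. After rescaling, $1\le d_s<2$. For $\tau>0$ let $\nu_j(\tau)$ count the ordered pairs $(s,t)$ with $a_{js}>\tau$ and $-a_{jt}>\tau$. By (4), $\nu_j(\tau)=0$ for $\tau\ge4$, and $\sum_j\int_0^\infty\nu_j(\tau)\,d\tau\le2m^2$. Since $\nu_j$ is non-increasing,

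$$\sum_j\nu_j(\tau)\le 2m^2/\tau . \tag{5}$$

*First, we cut the interval $(0,4)$ into open pieces, separately for each $j$.* Let $R=\lceil100\sqrt l\,\rceil$, and let $I$ be the least integer with $2^I\ge R^4$. For $0\le i<I$ put

$$\tau_i=2^{1-i},\qquad R_i=\lceil R2^{-i/4}\rceil\le 2R2^{-i/4}.$$

Cut $(\tau_i,2\tau_i)$ at $R_i-1$ equally spaced points. Cut it also at up to $R_i-1$ quantiles, so that each open piece contains at most a fraction $1/R_i$ of the numbers $a_{js}$ exceeding $\tau_i$. The pieces have length at most $\tau_i/R_i$, and at most $\nu_j(\tau_i)/R_i$ pairs $(s,t)$ have $a_{js}$ and $-a_{jt}$ in the same one of them.

The remaining interval $(0,\tau_{I-1})$ is a single piece of length at most $4R^{-4}$. As $\sum_{i\ge0}2^{-i/4}<6.5$, there are at most $27R$ pieces for each $j$.

*Second, we replace each piece by a random matrix of rank at most two.* For every $j$ and each of its pieces $J$, choose $\tau\in J$ uniformly and independently. Let $u_s=[a_{js}>\tau]$ and $v_t=[-a_{jt}>\tau]$, with expectations $\bar u_s$ and $\bar v_t$. Define

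$$Z_{j,J}(s,t)=|J|\,\big(\bar u_s\bar v_t+(u_s-\bar u_s)(v_t-\bar v_t)\big).$$

This entry has expectation $|J|\,\mathbb E(u_sv_t)$ and variance at most $|J|^2$. It is constant unless both $a_{js}$ and $-a_{jt}$ lie in $J$. In particular, it is constant for $s=t$.

Let $Z=\sum_{j,J}Z_{j,J}$. Then $\mathbb EZ(s,t)=\sum_j\min(a_{js},-a_{jt})^+$. By (4), $\mathbb EZ+\mathbb EZ^T$ has entries $d_s+d_t$ off the diagonal and $0$ on it. In the Frobenius norm, independence and (5) give

$$\mathbb E\|Z-\mathbb EZ\|^2\le\sum_{i<I}\Big(\frac{\tau_i}{R_i}\Big)^2\frac{2m^2}{\tau_iR_i}+\frac{16\,l\,m^2}{R^8}\le\frac{27m^2}{R^3}.$$

Fix an outcome satisfying this bound. Then $W=(Z-\mathbb EZ)+(Z-\mathbb EZ)^T$ has zero diagonal, and $\|W\|^2\le108m^2/R^3$.

*Finally, we compare trace and rank.* The symmetric matrix

$$X=2\,\mathrm{diag}(d_s)-W=(d_s+d_t)_{s,t}-Z-Z^T$$

has rank at most $2+108\,lR\le110\,lR$ and trace at least $2m$. The Cauchy–Schwarz inequality for its nonzero eigenvalues gives $(\mathrm{tr}\,X)^2\le\mathrm{rank}(X)\,\|X\|^2$. Therefore

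$$4m^2\le110\,lR\,\Big(16m+\frac{108m^2}{R^3}\Big)\le1760\,lRm+2m^2 ,$$

and $m\le880\,lR\le10^5l^{3/2}$. ♡

### 2.2 The number of scales

Lemma 1 used only that all pairs have the same score. We now use that the vectors with zero, one or three ones do not score higher.

Let $b_j=\ell_j(\hat0)$ for $1\le j\le l$, and $b_0=-F(\hat0)\ge0$. An index $j\ge1$ *opposes* the component $s$ if $a_{js}b_j<0$. The index $0$ opposes every component.

**Lemma 2:**

(a) For every $s$, $d_s\le\sum_{j\text{ opposes }s}|b_j|$.

(b) If $j$ opposes three distinct components $r,s,t$, then $|b_j|\le d_r+d_s+d_t$.

**Proof:** (a) Equation (3) for the points $\hat0$ and $2\hat e_s$ reads

$$-b_0+d_s-2F(\hat e_s)=\sum_{j\ge1}\mu(b_j,a_{js}).$$

The claim follows from $F(\hat e_s)\le0$.

(b) Let $\hat y=\hat e_r+\hat e_s+\hat e_t$, $\hat z=\frac23\hat y$, and $d=d_r+d_s+d_t$. The point $\hat z$ is the mean of $2\hat e_r,2\hat e_s,2\hat e_t$. By (2), (3) and (4), $d-3F(\hat z)\le2d$, so $-3F(\hat z)\le d$.

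It is also the mean of $\hat0,\hat y,\hat y$. Using (3) and $F(\hat y)\le0$, we obtain

$$b_0+\sum_{j\ge1}\mu\big(b_j,\ell_j(\hat y),\ell_j(\hat y)\big)\le d .$$

This settles $j=0$. If $j\ge1$ opposes $r,s,t$, then $2\ell_j(\hat y)=a_{jr}+a_{js}+a_{jt}-b_j$ has sign opposite to $b_j$ and larger absolute value. The $j$-th term of the sum is then $|b_j|$. ♡

**Lemma 3:** After discarding at most $2(l+1)$ components, the remaining components with $d_s>0$ have at most $12(l+1)$ different scales.

**Proof:** For each $j\in\{0,\dots,l\}$, discard the two components with smallest $d_s$ among those opposed by $j$, or all of them if there are fewer than two.

Let $s$ be a remaining component of scale $\delta$. By Lemma 2(b), every $j$ opposing $s$ has $|b_j|\le3d_s<6\delta$. By Lemma 2(a),

$$1\le\sum_{j:\ |b_j|<6\delta}|b_j|/\delta .$$

Sum this over the scales $\delta$ that occur. The terms belonging to a fixed $j$ are part of a geometric series with sum less than 12. ♡

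### 2.3 Bounds on the number of hidden units

**Theorem 1:** There is a constant $C$ with the following property. If a 2-LSBM with $l$ hidden units has $AS\supseteq VS_2$ and $n>Cl^{5/2}$, then there is a set $U$ of at least $n-Cl^{5/2}$ components such that every subset of $U$ belongs to $AS$.

**Proof:** Let $U=\{s\mid d_s\le0\}$. By Lemmas 1 and 3, only $O(l^{5/2})$ components lie outside $U$. For a suitable $C$, therefore, $|U|\ge n-Cl^{5/2}+3\ge3$.

By (4), no two of the numbers $a_{js}$ with $s\in U$ and the same $j$ have opposite signs. Hence one hidden state $\hat\beta$ is optimal for all pairs in $U$ simultaneously. The vectors $\hat\alpha$ for which $(\hat\alpha,\hat\beta)$ has minimal energy form a subcube, because $E(\cdot,\hat\beta)$ is affine [MoK90, Lemma 4]. Since $|U|\ge3$, a subcube containing all pairs in $U$ contains all subsets of $U$. ♡

**Theorem 2 (lower bound):** $L(n)=\Omega(n^{2/5})$. For $B\ge\log n$,

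$$L(n,B)=\Omega\big((n/B)^{2/3}+n^{2/5}\big).$$

**Proof:** Let $AS=VS_2$. Since $\hat0\notin AS$, Theorem 1 gives $n\le Cl^{5/2}$. The second paragraph of its proof also shows that at most two components have $d_s\le0$.

Now let the weights be integers of absolute value below $2^B$. Then the $d_s$ are integers, and by (4) the positive ones are at most $3l2^B$. We may assume $l\le n$, so there are $O(B)$ scales. Lemma 1 gives $n-2=O(Bl^{3/2})$. ♡

**Corollary 1:** Let $I$ be a proper subset of $\{0,\dots,n\}$ containing some $k$ with $2\le k\le n-2$. A 2-LSBM with $AS=\bigcup_{i\in I}VS_i$ has $\Omega(n^{2/5})$ hidden units.

**Proof:** Put $m=Cl^{5/2}$ and suppose $n\ge2m+4$. Negating all observable units preserves $l$ [MoK90, Corollary 1], so we may assume $k\le n/2$.

Fix $k-2$ observable units to 1 and apply Theorem 1 to the others. This shows that $I$ contains every integer in $[k-2,n-m]$. Repeating with smaller $k$ gives every integer in $[0,n-m]$, including $\lceil n/2\rceil$. The same argument for the negated machine gives every integer in $[m,n]$. So $I$ is not a proper subset, a contradiction. ♡

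## 3. Machines that memorize all pairs

For a matrix $A=(a_{js})$ and a set $S$ of its columns, let

$$\kappa_A(S)=\sum_j\mu\big((a_{js})_{s\in S}\big).$$

By the definition of $\mu$, the function $-\kappa_A$ is a score of the form (1), with one hidden unit per row and one observable unit per column.

We call $A$ a *pair table* if its entries are nonzero integers and, for some integer $K>0$:

- (T1) $\kappa_A(S)=K$ for $|S|=2$;
- (T2) $\kappa_A(S)>K(|S|-1)$ for $|S|\ge3$;
- (T3) no two entries in the same row add up to zero.

### 3.1 Pair tables

The following construction meets Lemma 1 up to a logarithmic factor. Its columns are grouped along the lines of a plane. One kind of row distinguishes columns on the same line. A second kind removes the interference at the crossing point of two lines, and a third evens out what remains.

**Lemma 4:** For every $M\ge2$ there is a pair table with $M$ columns, $O(M^{2/3}\log M)$ rows, and entries of absolute value $M^{O(1)}$.

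**Proof:** Let $q=8^h$ with $h\ge4$, and define $r$ by $2^r=q/1024$. In the affine plane over $GF(q)$, select $2^r$ slopes and label them by the strings in $\{0,1\}^r$. By a *line* we mean one of the $q2^r$ lines with a selected slope. Identify the points of each line, by any bijection, with the vector space $GF(8)^h$.

A column $s$ consists of a line $\lambda_s$ and a set $X_s\subset\lambda_s$ that is a hyperplane through the origin of this vector space. There are $M_0=q2^r(q-1)/7=\Theta(q^3)$ columns. Each $X_s$ has $\rho=q/8$ points. Two sets on the same line share $\rho/8$ points, and two sets on different lines share at most one.

Put $H=5M_0$ and $K=35\rho/4$. We allow fractional entries for the moment, and write $\kappa_1,\kappa_2$ for the contributions of the first two kinds of rows.

*First, there is a row for each point $P$.* Its entry in column $s$ is

$$H\ \text{ if }P\in X_s,\qquad -5\ \text{ if }P\in\lambda_s\setminus X_s,\qquad -4\ \text{ if }P\notin\lambda_s .$$

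If $P$ lies in $X_S=\bigcup_{s\in S}X_s$, the cancellation of this row on $S$ is the total absolute value of its negative entries in $S$. Otherwise it is zero. For two columns on the same line this gives $\kappa_1=10(\rho-\rho/8)=K$. For columns on different lines,

$$\kappa_1(\{s,t\})=8\rho+|X_s\cap\lambda_t|+|X_t\cap\lambda_s|-10\,|X_s\cap X_t|. \tag{6}$$

In general $\kappa_1(S)\ge4\sum_{t\in S}|X_S\setminus X_t|$. For $|S|=3$ each summand is at least $2\rho-3\rho/8$, so $\kappa_1(S)\ge39\rho/2>2K$. For $|S|\ge4$ each summand is at least $3\rho-6\rho/8$, so $\kappa_1(S)\ge9\rho|S|>K|S|$. Thus (T2) holds whatever rows are added.

*Second, there is a row $(P,i)$ for each point $P$ and each $1\le i\le r$.* Let $\theta$ be the label of the slope of $\lambda_s$, and let $\pi_i(s)<2^{i-1}$ be the integer with binary digits $\theta_1\dots\theta_{i-1}$. The entry in column $s$ has sign $(-1)^{\theta_i}$ and absolute value

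$$10\,\big(4\pi_i(s)+2[P\in X_s]+1+\theta_i\big)\ \text{ if }P\in\lambda_s,\qquad (1+\theta_i)/q^2\ \text{ if }P\notin\lambda_s .$$

The rows with index $i$ contribute to a pair only if its two labels differ in bit $i$. Suppose $s$ has bit 0 and $t$ has bit 1 there. Their lines meet in exactly one point $Q$. The rows $(P,i)$ with $P\ne Q$ contribute the constant $(q^2+q-2)/q^2<2$ in total. With $f=|X_s\cap\lambda_t|$ and $f'=|X_t\cap\lambda_s|$, the row $(Q,i)$ contributes

$$10\min\big(4\pi_i(s)+2f+1,\ \ 4\pi_i(t)+2f'+2\big)\le40\cdot2^{i-1}.$$

If $i$ is the first bit in which the labels differ, then $\pi_i(s)=\pi_i(t)$, and this equals

$$10\big(4\pi_i(s)+1+f\big)+10ff',\qquad\text{where } ff'=|X_s\cap X_t| .$$

For a later bit, $\pi_i(s)\ne\pi_i(t)$, and the minimum is attained by the column with the smaller $\pi_i$, whatever $f$ and $f'$ are.

The term $10ff'$ cancels the last term of (6). For parallel lines that term is already zero. Every other term is determined either by $(s,\lambda_t)$ or by $(t,\lambda_s)$. Collecting these terms, with each constant assigned to the column whose bit is 0, we obtain for $\lambda_s\ne\lambda_t$

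$$\kappa_1(\{s,t\})+\kappa_2(\{s,t\})=8\rho+\chi(s,\lambda_t)+\chi(t,\lambda_s),$$

where the values of $\chi$ are multiples of $q^{-2}$ and

$$0\le\chi\le1+2r+40\cdot2^r\le43q/1024<3\rho/8 .$$

*Finally, there is a row for each line $\lambda$.* Its entry in column $t$ is $H$ if $\lambda_t=\lambda$, and the negative number $\chi(t,\lambda)-3\rho/8$ otherwise. For a pair on different lines these rows bring the total to $8\rho+3\rho/4=K$. A pair on the same line receives nothing from the rows of the second and third kinds. This proves (T1).

In rows of the first and third kinds, $H$ exceeds the absolute value of every negative entry. In rows of the second kind, the positive entries are $1/q^2$ or odd multiples of 10, and the negative entries are $-2/q^2$ or even multiples of 10. This proves (T3).

There are $q^2+rq^2+q2^r=O(q^2\log q)$ rows. Multiply all entries by $q^2$, take the least $q$ with $M_0\ge M$, and delete the surplus columns. ♡

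### 3.2 Sharing hidden units between scales

Lemma 3 leaves room for about $l$ scales. To use them, we run $N$ copies of one table on the same hidden units, at widely separated magnitudes. The interference between two copies is again removed at the first bit in which their numbers differ.

**Lemma 5:** Let $M\ge2$, let $N$ be a power of 2, and let $n=NM$. There is a sharp 2-LSBM with $AS=VS_2$ that has

$$O\big(M^{2/3}\log M\cdot\log(2N)+N\log n\big)$$

hidden units and integer weights of $O(N\log n)$ bits.

**Proof:** Take the table of Lemma 4 and append the negative of every row. The result is a pair table $A$, say with $p$ rows, constant $K$ and largest absolute entry $a$. Each of its columns has exactly $p/2$ positive entries.

Write $N=2^r$, $p'=p(r+1)$, $m=\lceil\log(n+1)\rceil$, and

$$\Lambda=16\,naKp'(m+1)^2,\qquad C_g=\Lambda^{3g+1},\qquad D_g=\Lambda^{3g+2},\qquad T_g=\Lambda^{3g+3}.$$

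Note that $\Lambda=n^{O(1)}$. The observable units are the pairs $(g,s)$, where $0\le g<N$ is a *group* and $s$ is a column of $A$.

*First, we define the shared units.* Write $g$ with $r$ bits, most significant first. Let $g[i]$ be obtained from $g$ by keeping the first $i-1$ bits, setting bit $i$ to 1, and setting the later bits to 0. Define a matrix $A'$ with $p'$ rows $(j,i)$, where $1\le j\le p$ and $0\le i\le r$. Its entry in column $(g,s)$ is

$$\begin{cases}T_ga_{js}& i=0,\\ C_{g[i]}\,(2+\mathrm{sgn}\,a_{js})& i\ge1\text{ and bit } i\text{ of }g\text{ is }1,\\ -(2C_{g[i]}+T_ga_{js})& i\ge1\text{ and bit } i\text{ of }g\text{ is }0.\end{cases}$$

In the last case $g<g[i]$, so the absolute value lies strictly between $C_{g[i]}$ and $3C_{g[i]}$. Rows with $i\ge1$ have constant sign on each group. Hence, for a set $S$ within group $g$,

$$\kappa_{A'}(S)=T_g\,\kappa_A(S). \tag{7}$$

Now consider $(g,s)$ and $u=(g',t)$ with $g'<g$. Let $i_0$ be the first bit in which $g$ and $g'$ differ, and put $C^*=C_{g[i_0]}=C_{g'[i_0]}$. The rows $(j,0)$ and $(j,i_0)$ contribute the following cancellations:

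| | row $(j,0)$ | row $(j,i_0)$ |
|---|---|---|
| $a_{js}<0$ | $T_{g'}\,a_{jt}^+$ | $C^*$ |
| $a_{js}>0$ | $T_{g'}(a_{jt}^+-a_{jt})$ | $2C^*+T_{g'}a_{jt}$ |

Their sum over $j$ is $T_{g'}\sum_ja_{jt}^++3pC^*/2$, which does not depend on $s$.

Rows with $1\le i<i_0$ contribute nothing. For $i>i_0$ we have $g[i]>g'[i]$, so the entry of $(g,s)$ has the larger absolute value, and its sign depends only on $g$. These contributions do not depend on $s$ either. Since $g'[i]\le g$ for $i\ge i_0$, no row contributes more than $3C_g$. We may therefore write

$$\kappa_{A'}(\{(g,s),u\})=\omega_g(u),\qquad0\le\omega_g(u)\le3p'C_g . \tag{8}$$

The same case distinction, together with (T3), shows that no two entries in a row of $A'$ add up to zero.

*Second, we give each group $m+1$ private units.* Assign to the observable units $u$ distinct words $c_u\in\{-1,1\}^m$, none equal to $(1,\dots,1)$. Let $o_u\le m-1$ be the number of entries $+1$ in $c_u$.

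Fix $g$. For $u$ in a lower group put $\xi_u=1+\omega_g(u)+o_u$, so that $0<\xi_u\le D_g/(4n)$. Let $G=1+KT_g/(m+1)$, which is an integer. For a set $S$, let $k$ be the number of its elements in group $g$, let $Y$ be its part in the lower groups, and let $y_i=\sum_{u\in Y}c_{ui}$. Define

$$\Phi_g(S)=\sum_{i=1}^m\big(G(k-1)+D_gy_i-1\big)^++\Big(G(2k-1)+\sum_{u\in Y}(\xi_u-D_go_u)\Big)^+-Gk .$$

Since $G>16n(m+1)D_g$, a nonzero multiple of $G$ decides the sign of the bracket in which it occurs. In particular, $\Phi_g=0$ for $k=0$.

For $k=1$ we have $\Phi_g=\sum_i(D_gy_i-1)^++\sum_{u\in Y}(\xi_u-D_go_u)$. If $|Y|\ge2$, two of the words differ in some position, so $\sum_iy_i^+\le\sum_{u\in Y}o_u-1$. Thus

$$k=1:\qquad\Phi_g(S)\ \begin{cases}=0&Y=\emptyset,\\ =1+\omega_g(u)&Y=\{u\},\\ \le-3D_g/4&|Y|\ge2.\end{cases} \tag{9}$$

For $k\ge2$ all brackets are positive, and

$$\Phi_g(S)=(KT_g+m+1)(k-1)-m+\sum_{u\in Y}\big(\xi_u-D_g(m-o_u)\big). \tag{10}$$

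The last sum is at most $-3D_g/4$ if $Y\ne\emptyset$. In all cases $\Phi_g\le2KT_gk$, and consequently

$$\sum_{g'<g}\Phi_{g'}(S)\le2nK\Lambda^{3g}\le D_g/4 . \tag{11}$$

*Finally, we take the score $F=\sum_g\Phi_g-\kappa_{A'}$.* It has the form (1), with $p'+N(m+1)$ hidden units and integer weights of size $\Lambda^{O(N)}$. Clearly $F(\emptyset)=0$.

For $S\ne\emptyset$ let $g$ be the highest group meeting $S$, with $k$ and $Y$ as above. If $k\ge2$, then (7) and the monotonicity of $\mu$ give $\kappa_{A'}(S)\ge KT_g(k-1)$. If $k\ge3$, then (T2) and integrality improve this by $T_g$. With (7)–(11) we obtain:

| Case | $F(S)$ |
|---|---|
| $k=1$, $Y=\emptyset$ | $0$ |
| $k=1$, $Y$ has one element | $1$ |
| $k=2$, $Y=\emptyset$ | $1$ |
| $k=1$, $Y$ has at least two elements | $\le-D_g/2<0$ |
| $k\ge2$, $Y\ne\emptyset$ | $\le(m+1)n-D_g/2<0$ |
| $k\ge3$, $Y=\emptyset$ | $\le(m+1)n-T_g<0$ |

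So $AS=VS_2$. On a pair, the inputs of the shared units are nonzero, as noted after (8). The input of a private unit is either dominated by a nonzero multiple of $G$ or equal to $D_gy_i-1\ne0$. Hence the machine is sharp. ♡

### 3.3 Bounds for 2-LSBMs

**Theorem 3 (upper bound):** $L(n)=O(n^{2/5}\log^2n)$. There is a constant $c_0$ such that, for $B\ge c_0\log n$,

$$L(n,B)=O\big((n/B)^{2/3}\log^{8/3}n+n^{2/5}\log^2n\big)\qquad\text{and}\qquad L(n,B)=O(n^{2/3}\log n).$$

All these bounds are attained by sharp machines.

**Proof:** Let $N$ be the largest power of 2 not exceeding $\min\big(n^{2/5},\,B/(c_0\log n)\big)$, and let $M=\lceil n/N\rceil$. Apply Lemma 5 and delete the $NM-n$ surplus observable units, which amounts to fixing them to 0. If $c_0$ is large enough, the weights have at most $B$ bits.

Substituting $M=O(n^{3/5}+n\log n/B)$ gives the first bound on $L(n,B)$, and for large $B$ the bound on $L(n)$. The choice $N=1$ gives the other bound. ♡

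**Corollary 2:** The least $l$ for which the uniform distribution on $VS_2$ is a limit of observable distributions of 2-LSBMs with $l$ hidden units is $\Omega(n^{2/5})$ and $O(n^{2/5}\log^2n)$.

**Proof:** As the temperature tends to 0, the observable distribution of a sharp machine tends to the uniform distribution on $AS$. Theorem 3 gives the upper bound.

Conversely, pass to a subsequence along which the distributions of the system states converge. The support of a limit in an exponential family is the set of minimizers of some linear combination of its sufficient statistics (see [RKA11]). Here this combination is the energy of a 2-LSBM with $l$ hidden units and $AS=VS_2$. Theorem 2 applies. ♡

**Remark:** By Theorem 2, a machine for $VS_2$ with integer weights and $n^{2/5+o(1)}$ hidden units has a weight of at least $n^{2/5-o(1)}$ bits. The long weights of Lemma 5 are therefore necessary.

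### 3.4 Stored sets and 3-LSBMs

In the weaker sense of [MoK90], a machine *stores* a set if, at all sufficiently low temperatures, each member is more probable than each non-member. It is enough that each member has a higher score than each non-member.

**Lemma 6:** A 2-LSBM with $O(\log n)$ hidden units stores $VS_2$.

**Proof:** Choose $n$ random words of length $\rho=O(\log n)$ over 32 letters. By the Chernoff bound, for a suitable $\rho$ there is a choice in which any two agree in at most $\rho/16$ positions. Regard word $s$ as a set $X_s$ of $\rho$ pairs (position, letter).

Let $A$ have a row for each such pair, with entry $n$ in column $s$ if the pair lies in $X_s$, and $-1$ otherwise. Then $\kappa_A(S)=\sum_{t\in S}|X_S\setminus X_t|$. Put $F(S)=2.3\rho|S|-\kappa_A(S)$.

For $|S|\le1$ we have $F\le2.3\rho$, and for $|S|=2$ we have $F\ge2.6\rho$. For $|S|=3$, $\kappa_A\ge3(2\rho-3\rho/16)$, so $F<1.5\rho$. For $|S|\ge4$, $\kappa_A\ge|S|(3\rho-6\rho/16)$, so $F<0$. ♡

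A *3-LSBM* has a second hidden layer, connected only to the first.

**Lemma 7:** There is a 3-LSBM with $O(\log^2n)$ hidden units and $AS=VS_2$.

**Proof:** Number the components $0,\dots,n-1$. Take a network of $O(\log^2n)$ NAND gates with two $\lceil\log n\rceil$-bit inputs $u,v$. It replaces $(u,v)$ by $(0,1)$ unless they are distinct numbers below $n$. It then outputs, in binary, the absolute values of the coefficients of

$$Q(t)=(t-u)^2(t-v)^2 .$$

The signs of these coefficients alternate in a fixed way. For each fixed $t$, therefore, $Q(t)$ is an affine function of the output bits.

The construction of [MoK90, Theorem 1] gives a quadratic energy, with one unit per input and gate, whose minimal states are exactly the correct evaluations of the network. Make these units hidden, multiply their energy by a sufficiently large number, and add $\sum_t\alpha_t(2Q(t)-1)$. For each correct evaluation, the added term has minimum $-2$, attained only at $\hat\alpha=\hat e_u+\hat e_v$. So $AS=VS_2$.

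To obtain layers, give each hidden unit $\beta_i$ a copy $\beta_i'$ in a second hidden layer. Replace each product $\beta_i\beta_j$ with $i<j$ by $\beta_i\beta_j'$, and add a sufficiently large multiple of $\sum_i(\beta_i+\beta_i'-2\beta_i\beta_i')$. This forces the copies to agree and leaves $AS$ unchanged. ♡

**Remark:** Moser and Kameda ask whether further layers can reduce the number of hidden units needed for an auto-associative set. Theorem 2 and Lemma 7 answer this with an explicit set, for which $l$ units in two hidden layers must be replaced by $2^{\Omega(\sqrt l)}$ units in one, whatever the weights.

## 4. Conclusion and open questions

Passing from one active component to two raises the number of hidden units of a 2-LSBM from $\log n$ to $n^{2/5+o(1)}$. Up to logarithmic factors, $l$ hidden units can equalize the energies of all pairs among $l^{3/2}$ components of one scale, and they can be reused on $l$ scales. Limiting the weights to $B$ bits limits the number of scales to about $B$, which gives the whole trade-off between size and precision. The cost becomes polylogarithmic if either equal energies or the single hidden layer is given up.

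Two questions remain open:

- Can the logarithmic factors be removed, so that $L(n)=\Theta(n^{2/5})$?
- What is the exponent for $VS_k$ with fixed $k\ge3$? By Corollary 1 and [MoR17] it lies between $2/5$ and $1$.
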